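\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Pair rationality and deferred acceptance on the single-peaked domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{EYpeaked} show that strategy-proofness, individual rationality, and pair rationality do not characterize top trading cycles when preferences over objects are single-peaked. We show that on this domain the three axioms are also satisfied by deferred acceptance, with each owner's reported preferences serving as the priority at her object. Deferred acceptance is the only rule on the domain that satisfies them together with a fourth axiom: no agent is hurt by the withdrawal of another who wants to move in the same direction. It also minimizes the size of the longest exchange that may be needed. Every rule satisfying the three axioms on this domain executes cycles of every even size up to the number of agents, and deferred acceptance trades along no others.
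\end{abstract}

\section{Introduction}

Three axioms link deferred acceptance \citep[DA;][]{GS} and top trading cycles \citep[TTC;][]{SS}. In the marriage problem, individual rationality (IR), pair rationality (PR), and strategy-proofness (SP) for one side single out DA \citep{AB}. In object reallocation with unrestricted preferences, IR, PR, and SP for everyone single out TTC \citep{EYmin}. \citet{EYpeaked} find that the second result is lost under single-peakedness. Their counterexample alters TTC by breaking a cycle among three designated agents, which leaves open whether the axioms admit a second rule of independent interest.

We ask whether DA itself is such a rule. There are two apparent obstacles: a reallocation problem has no sides, and no stable marriage rule satisfies SP for everyone \citep{Roth}. Single-peakedness removes the first. If the objects are houses ordered by size, an agent who would trade her house for a larger one would never trade it for a smaller one, so the traders sort themselves into \emph{upsizers} and \emph{downsizers}. Reallocation removes the second. An agent need not give her house to the person whose house she takes, so both sides can be served by their own optimal stable matchings at once.

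We show that, on the single-peaked domain, the resulting DA rule satisfies SP, IR, and PR (Proposition~\ref{prop:da}). With three agents it is exactly the counterexample of \citet{EYpeaked}. Our main result is that DA is the only rule on this domain satisfying these axioms and \emph{rival monotonicity}, which says that an upsizer is never hurt when another upsizer withdraws, and likewise for downsizers (Theorem~\ref{thm:main}). Among all rules satisfying the three original axioms on this domain, DA is extreme in two respects. It Pareto dominates no other (Theorem~\ref{thm:minimal}), and it trades only along cycles of the sizes that all of them must use, namely the even sizes (Theorem~\ref{thm:cycles}). Two further results mark the limits. On any larger domain, SP, IR, and PR are incompatible with a basic feature of DA, namely that an object goes only to someone whose endowment its owner would accept (Proposition~\ref{prop:maximal}). With five or more agents, PR cannot be replaced in our characterization by top-top and top2-top rationality (Proposition~\ref{prop:weak}).

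Besides the papers above, the closest work is \citet{EYrights}, who combine a graph of permitted exchanges with vacancies that have fixed priorities. Their rule reduces to DA when no exchange is permitted, and they show that SP, IR, and PR admit more than one rule when the policy is implementable and the exchange graph has a chordless even cycle. In our setting all exchanges are permitted, and both the sides and the priorities come from the agents' reports. The literature on single-peaked reallocation has concentrated on efficient rules, above all the crawler of \citet{Bade}, which \citet{Tamura} and \citet{Kurashita} characterize; the crawler violates PR. Rival monotonicity adapts the population monotonicity conditions used to characterize the core of the marriage problem \citep{Toda} and DA with fixed priorities \citep{KM}. Finally, Theorem~\ref{thm:cycles} strengthens the impossibility results of \citet{KY} and \citet{EYmin} on caps on cycle size, for every cap below $2\lfloor n/2\rfloor$ in a market with $n$ agents.

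\section{Model}

There are $n\geq2$ agents, $N=\{1,\ldots,n\}$, each endowed with one object. We name each object after its owner and order the objects as $1<\cdots<n$. Agent $i$ has a strict order $P_i$ over the objects, with associated weak order $R_i$. Her first choice is her \emph{peak}. The order is \emph{single-peaked} if there are no objects $a<b<c$ such that $b$ is ranked below both $a$ and $c$. Let $\mathcal S$ be the set of such orders. An allocation is a bijection $\mu:N\to N$ from agents to objects. It \emph{executes the cycle} $(i_1,\ldots,i_m)$, of \emph{size} $m$, if $\mu(i_1)=i_2,\ldots,\mu(i_m)=i_1$. A rule $\phi$ maps each profile $P\in\mathcal S^n$ to an allocation, in which $i$ receives $\phi_i(P)$. We consider other domains only where we say so.

A rule $\phi$ satisfies \emph{strategy-proofness (SP)} if $\phi_i(P)\,R_i\,\phi_i(P_i',P_{-i})$ for all $P$, $i$, and $P_i'$. It satisfies \emph{individual rationality (IR)} if $\phi_i(P)\,R_i\,i$ for all $P$ and $i$. It satisfies \emph{pair rationality (PR)} if there are no $P$ and $i\neq j$ with $j\,P_i\,\phi_i(P)$ and $i\,R_j\,\phi_j(P)$. We apply the last two terms to single allocations as well.

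Object $j$ is \emph{acceptable} to agent $i$ if $j\,P_i\,i$. Agent $i$ is an \emph{upsizer}, a \emph{downsizer}, or a \emph{stayer} according to whether her peak is greater than, less than, or equal to $i$. An upsizer's acceptable objects form an interval $\{i+1,\ldots,r\}$, a downsizer's form an interval $\{\ell,\ldots,i-1\}$, and a stayer has none. Hence, \emph{if two agents find each other's endowments acceptable, one is an upsizer and the other is a downsizer}. Reversing the order of the objects interchanges the two groups, so we often argue only for upsizers.

Two distinct agents are \emph{rivals} if both are upsizers or both are downsizers. An agent \emph{withdraws} if her order is replaced by one whose peak is her endowment. A rule $\phi$ satisfies \emph{rival monotonicity (RM)} if $\phi_i(P')\,R_i\,\phi_i(P)$ whenever $P'$ arises from $P$ by the withdrawal of one of $i$'s rivals.

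Each profile defines a marriage problem between upsizers and downsizers. In it, an agent ranks potential partners as she ranks their endowments, and she ranks being single as she ranks her own. A \emph{matching} $\nu$ is an allocation consisting of disjoint swaps between upsizers and downsizers. It is \emph{stable} if it satisfies IR and no upsizer $i$ and downsizer $j$ have $j\,P_i\,\nu(i)$ and $i\,P_j\,\nu(j)$. By the observation above, the stable matchings are exactly the IR and PR allocations whose cycles have size at most two. We use four classical facts about marriage problems with strict preferences, all collected in \citet{RS}.

\begin{itemize}
\item[(F1)] Whatever the order of proposals, the Gale--Shapley algorithm yields a stable matching that every proposer weakly prefers to every other stable matching \citep{GS}.
\item[(F2)] The same agents are single in all stable matchings \citep{MW}.
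\item[(F3)] No proposer can gain by misreporting in the Gale--Shapley algorithm \citep{DF,Roth}.
\item[(F4)] Whichever side proposes, removing an agent makes no other agent on her side worse off \citep{GaleSotomayor}.
\end{itemize}

In \emph{deferred acceptance} (DA), denoted by $\delta$, each agent plays two roles. As an applicant, she applies to her acceptable objects from best to worst, moving on only when rejected. As an owner, she rejects every applicant whose endowment she finds unacceptable, and among the others she holds only the one whose endowment she likes best. When applications stop, each agent who is held receives the object at which she is held, and all other agents keep their endowments.\footnote{This proposal process is essentially the first phase of the roommates algorithm of \citet{Irving}, where it prepares the search for a stable matching. Here its outcome is the allocation.}

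Only downsizers hold upsizers, only upsizers hold downsizers, and an agent's two roles do not interact. Apart from applications that are rejected on the spot, the procedure therefore consists of the upsizer-proposing and the downsizer-proposing Gale--Shapley algorithms running side by side. Writing $\nu^U$ and $\nu^D$ for their outcomes at $P$, we have
\[
\delta_i(P)=
\begin{cases}
\nu^U(i) & \text{if $i$ is an upsizer},\\
\nu^D(i) & \text{if $i$ is a downsizer},\\
i & \text{if $i$ is a stayer}.
\end{cases}
\]
By (F2), the two matchings cover the same agents. The matched upsizers thus receive the endowments of the matched downsizers, and conversely, so $\delta(P)$ is an allocation. By (F1), it gives every agent the best object she could get in any IR and PR allocation made of bilateral swaps.

For example, let $n=4$ and
\[
\begin{aligned}
P_1&: 3\succ4\succ2\succ1, &\qquad P_3&: 2\succ1\succ3\succ4,\\
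P_2&: 4\succ3\succ2\succ1, &\qquad P_4&: 1\succ2\succ3\succ4.
\end{aligned}
\]
Then $\nu^U$ pairs 1 with 3 and 2 with 4, while $\nu^D$ pairs 1 with 4 and 2 with 3. DA executes the cycle $(1,3,2,4)$. So does TTC, the rule that repeatedly executes and removes cycles in which each agent gets her favorite remaining object. Now change $P_1$ to $3\succ2\succ1\succ4$ and $P_3$ to $4\succ3\succ2\succ1$. TTC executes $(1,3,4)$ and leaves agent 2 with her endowment. DA executes only the swap $(2,4)$, which gives agent 2 her peak. Thus neither rule Pareto dominates the other. The second profile also shows that DA is not Pareto efficient, since agents 1 and 4 would gain by exchanging their assignments.

\section{Results}

Once the two sides have been identified, the classical facts show that DA has the properties that characterize TTC on the unrestricted domain.

\begin{proposition}\label{prop:da}
On the single-peaked domain, DA satisfies SP, IR, PR, and RM.
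\end{proposition}

\begin{proof}
IR holds because $\nu^U$ and $\nu^D$ are stable. A withdrawal removes one agent from the marriage problem, so RM follows from (F4).

\medskip
\noindent\textbf{Strategy-proofness.}
A stayer receives her peak. Consider an upsizer $i$. If she reports another upsizer's order, the two sides are unchanged and her assignment is still determined by the upsizer-proposing algorithm, so she does not gain, by (F3). If she poses as a downsizer or a stayer, she receives an object $j\leq i$, which is no better than her endowment. The argument for downsizers is symmetric.

\medskip
\noindent\textbf{Pair rationality.}
Suppose that $i\neq j$, $j\,P_i\,\delta_i(P)$, and $i\,R_j\,\delta_j(P)$. By IR, each finds the other's endowment acceptable, so we may take $i$ to be an upsizer and $j$ a downsizer. Since $j\,P_i\,\nu^U(i)$ and $\nu^U$ is stable, $\nu^U(j)\,P_j\,i$. By (F1), $\delta_j(P)=\nu^D(j)\,R_j\,\nu^U(j)$. Hence $\delta_j(P)\,P_j\,i$, a contradiction.
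\end{proof}

For $n=3$, DA is the rule constructed in Proposition 1 of \citet{EYpeaked}. If TTC forms no three-agent cycle, IR and PR force its cycles one after another, so both rules select the TTC allocation. If it does form one, some agent is alone on her side, and both rules have her swap with her favorite among the agents who find her endowment acceptable.

Our main result is the converse of Proposition~\ref{prop:da}.

\begin{theorem}\label{thm:main}
On the single-peaked domain, DA is the unique rule satisfying SP, IR, PR, and RM.
\end{theorem}

Uniqueness arguments for DA commonly let an agent declare just one partner acceptable. That report is generally unavailable here, because an agent who accepts an object also accepts everything between it and her endowment. She can cut her list only on the far side of the object. We combine such cuts with a minimal-counterexample argument in the style of \citet{Sethuraman}. At a minimal counterexample, a group of agents would have to permute a set of objects with everyone shifting in the same direction, which is impossible.

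For $j\neq i$, define the single-peaked order
\[
T_i^j:\quad
\begin{cases}
j\succ j-1\succ\cdots\succ1\succ j+1\succ\cdots\succ n & \text{if } j>i,\\
j\succ j+1\succ\cdots\succ n\succ j-1\succ\cdots\succ 1 & \text{if } j<i.
\end{cases}
\]
Under $T_i^j$, object $j$ is both $i$'s peak and her farthest acceptable object. For any rule $\phi$ satisfying SP,
\begin{align}
\phi_i(P)=j\ &\Longrightarrow\ \phi_i(T_i^j,P_{-i})=j, \label{eq:keep}\\
j\,P_i\,\phi_i(P)\ &\Longrightarrow\ \phi_i(T_i^j,P_{-i})\neq j. \label{eq:miss}
\end{align}
The \emph{weight} of $P_i$ is the number of objects acceptable to $i$, where those farther from $i$ than her peak are counted twice. The weight of a profile is the sum of the agents' weights. A withdrawal by an upsizer or a downsizer lowers it. The order $T_i^j$ has weight $|j-i|$. Any order under which $j$ is acceptable to $i$ has weight at least $|j-i|$, with equality only if $j$ is both her peak and her farthest acceptable object.

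Finally, call a rule \emph{reciprocal} if, whenever agent $i$ receives an object $j\neq i$, agent $j$ finds object $i$ acceptable. DA is reciprocal. Under a reciprocal rule satisfying IR, every agent who trades receives an object from the opposite side.

\begin{lemma}\label{lem:critical}
Let $\phi\neq\delta$ be a reciprocal rule satisfying SP, IR, and PR, and let $P$ have least weight among the profiles at which $\phi$ and $\delta$ differ.
\begin{itemize}
\item[(i)] If $\phi_i(P)\neq\delta_i(P)$, then the one of these objects that $i$ prefers is her peak. It is the larger of the two if she is an upsizer and the smaller if she is a downsizer.
\item[(ii)] Some agent $i$ has $\phi_i(P)\,P_i\,\delta_i(P)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\phi_i$ and $\delta_i$ for the assignments at $P$.

\medskip
\noindent\textbf{Part (i).}
Let $j$ be the preferred object. Both rules satisfy IR, so $j$ is acceptable to $i$. Both satisfy SP, so by \eqref{eq:keep} and \eqref{eq:miss} exactly one of them assigns $j$ to $i$ at $(T_i^j,P_{-i})$. By the choice of $P$, the weight of $P_i$ is at most $|j-i|$. Hence $j$ is $i$'s peak and her farthest acceptable object. The other object is either acceptable or her endowment, and the claim follows.

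\medskip
\noindent\textbf{Part (ii).}
Suppose instead that $\delta_i\,R_i\,\phi_i$ for all $i$. The rules agree on stayers, so by symmetry we may assume that the set $L$ of upsizers with $\phi_i\neq\delta_i$ is nonempty. Fix $i\in L$. By (i), $\delta_i$ is her peak and $\phi_i<\delta_i$.

We first show that $i$ trades under $\phi$. She is matched in $\nu^U$, so by (F2) she has a partner $j$ in $\nu^D$. Then $i=\delta_j\,R_j\,\phi_j$. If $j$ were $i$'s peak, the pair $i,j$ would violate PR. Thus $j$ is acceptable to $i$ but is not her peak, so $P'=(T_i^j,P_{-i})$ has lower weight than $P$, and $\phi(P')=\delta(P')$. The matching $\nu^D$ remains stable at $P'$, because only $i$'s order has changed and $\nu^D$ now gives her the peak. By (F1), $\delta_i(P')=j$. Hence $\phi_i(P')=j$, and SP gives $\phi_i\,R_i\,j\,P_i\,i$.

Since $\phi$ is reciprocal, $h=\phi_i$ is a downsizer. She does not keep her endowment under $\phi$, so $\delta_h\,R_h\,\phi_h\,P_h\,h$. She therefore trades under DA too, and $h=\delta_k$ for some upsizer $k$. We have $k\neq i$ because $\delta_i\neq h$. Hence $\phi_k\neq h$, and $k\in L$.

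This proves $\{\phi_i:i\in L\}\subseteq\{\delta_i:i\in L\}$. Both sets have $|L|$ elements, so they are equal and $\sum_{i\in L}\phi_i=\sum_{i\in L}\delta_i$. But $\phi_i<\delta_i$ for every $i\in L$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In view of Proposition~\ref{prop:da}, it remains to show that any rule $\phi$ satisfying the four axioms is DA.

\medskip
\noindent\textbf{The rule is reciprocal.}
Suppose that upsizer $i$ receives $j\neq i$ at a profile $P$. By IR, $j>i$. Replace $P_i$ by $T_i^j$, under which $i$ is still an upsizer, and then let all other upsizers withdraw one at a time. Call the resulting profile $P'$. By \eqref{eq:keep} and RM, $i$ receives $j$ at every step, so $\phi_i(P')=j$. By IR, $j$ is not a stayer at $P'$. Since $i$ is the only upsizer there, $j$ is a downsizer, and so $P'_j=P_j$.

Thus, at every profile, an upsizer who trades receives the endowment of a downsizer. Symmetrically, a downsizer who trades receives the endowment of an upsizer. Applying this to $j$ at $P'$ gives $\phi_j(P')=i$, and IR yields $i\,P_j\,j$. The case in which $i$ is a downsizer is symmetric, so $\phi$ is reciprocal.

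\medskip
\noindent\textbf{Nobody gains at a minimal counterexample.}
Suppose that $\phi\neq\delta$. Choose $P$ as in Lemma~\ref{lem:critical}, and write $\phi_i$ and $\delta_i$ for the assignments at $P$. By part (ii) and symmetry, we may assume that the set $G$ of upsizers with $\phi_i\,P_i\,\delta_i$ is nonempty.

Fix $i\in G$ and let $j=\phi_i$. By part (i), $j$ is $i$'s peak. Since $\phi$ is reciprocal, $j$ is a downsizer with $i\,P_j\,j$. Since $\nu^U$ is stable, it matches $j$ to an upsizer $k$ with $k\,P_j\,i$. In particular, $k\neq i$, so $\delta_k=j\neq\phi_k$.

We claim that $k\in G$. Otherwise, by part (i), $j$ is also $k$'s peak. As $k$ does not receive it under $\phi$, PR requires $\phi_j\,P_j\,k$. Setting $\ell=\phi_j$, we obtain
\[
\ell\,P_j\,k\,P_j\,i\,P_j\,j.
\]
Thus $\ell$ differs from $i$, $j$, and $k$, and she is an upsizer because $\phi$ is reciprocal. Let $P''$ arise from $P$ by $\ell$'s withdrawal. By RM, $\phi_i(P'')=j$. Since $P''$ has lower weight than $P$, also $\delta_i(P'')=j$. So a stable matching at $P''$ pairs $i$ with $j$. This is impossible, because $j$ is $k$'s peak and $k\,P_j\,i$. The claim follows.

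Consequently $\{\phi_i:i\in G\}\subseteq\{\delta_i:i\in G\}$, and the two sets are equal because they have the same size. Yet part (i) gives $\phi_i>\delta_i$ for every $i\in G$. Summing over $G$ yields a contradiction.
\end{proof}

For $n\geq4$, none of the four axioms can be dropped. TTC violates only RM, the no-trade rule violates only PR, and the rule that always selects $\nu^U$ violates only SP. For IR, modify DA so that agents 1 and 2 swap whenever both have peak 1.\footnote{DA leaves both agents with their endowments at these profiles, so nobody else is affected and RM is preserved. Agent 2 then receives her first choice and agent 1 her best object other than her own, so PR is preserved. As for SP, when agent 2 has peak 1, no report lets agent 1 keep her endowment, and object 2 was already available to her under DA. Agent 2 finds object 1 acceptable only when it is her peak.}

The lemma also locates DA among the rules that satisfy just the three original axioms. TTC is a maximal element of this class under Pareto dominance, because it is efficient. DA is a minimal element.

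\begin{theorem}\label{thm:minimal}
On the single-peaked domain, let $\phi$ satisfy SP, IR, and PR. If $\delta_i(P)\,R_i\,\phi_i(P)$ for all $P$ and $i$, then $\phi$ is DA.
\end{theorem}

\begin{proof}
Suppose that $\phi_i(P)=j\neq i$. By \eqref{eq:keep}, $\phi$ gives $i$ her peak $j$ at $(T_i^j,P_{-i})$, and by hypothesis so does DA. Since DA is reciprocal, $i\,P_j\,j$. Thus $\phi$ is reciprocal. If $\phi\neq\delta$, Lemma~\ref{lem:critical}(ii) contradicts the hypothesis.
\end{proof}

We turn to the size of exchanges. Since stable matchings exist, IR and PR can always be met by bilateral swaps on the single-peaked domain. DA achieves SP by merging two stable matchings into cycles that may be long. We show that long cycles cannot be avoided, even if PR is weakened to \emph{top-top rationality (TTR)}: any two agents whose peaks are each other's endowments swap.

\begin{theorem}\label{thm:cycles}
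Consider the single-peaked domain, and let $2\leq m\leq n$. If $m$ is even, there is a profile at which every rule satisfying SP, IR, and TTR executes a cycle of size $m$. If $m$ is odd, DA never executes a cycle of size $m$.
\end{theorem}

\begin{proof}
A DA cycle of size at least two alternates between upsizers and downsizers, which proves the second statement.

Let $m=2k$, $U=\{1,\ldots,k\}$, and $D=\{k+1,\ldots,2k\}$. Let $\sigma(i)$ be $i$'s successor in the cycle $(1,k+1,2,k+2,\ldots,k,2k)$. Choose $P$ so that each $i\in U\cup D$ has peak $\sigma(i)$, agents in $U$ rank the objects in $D$ above all others, agents in $D$ rank the objects in $U$ above all others, and everyone else is a stayer. Such single-peaked orders exist because $U$ and $D$ are intervals. Let $\phi$ satisfy SP, IR, and TTR.

Let $\mathcal Q$ be the set of profiles that agree with $P$ outside $U$ and in which each $i\in U$ has peak $\sigma(i)$. At any $Q\in\mathcal Q$, TTR lets each $j\in D$ obtain $\sigma^{-1}(j)\in U$ by reporting it as her peak. By SP, she receives an object in $U$. Stayers keep their endowments, so the agents in $U$ receive exactly the objects in $D$.

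Suppose that at some profile in $\mathcal Q$ an agent in $U$ misses her peak. Among such profiles, choose $Q$ to maximize the number of agents $i\in U$ with $Q_i=T_i^{\sigma(i)}$. The assignments and the peaks of the agents in $U$ are two different enumerations of $D$, so $\phi_i(Q)>\sigma(i)$ for some $i\in U$. By IR, $Q_i\neq T_i^{\sigma(i)}$. By \eqref{eq:miss}, $i$ still misses her peak at $(T_i^{\sigma(i)},Q_{-i})\in\mathcal Q$, contradicting the choice of $Q$.

Since $P\in\mathcal Q$, every agent in $U$ receives her peak at $P$. The symmetric argument applies to $D$. Hence $\phi(P)$ executes the cycle.
\end{proof}

On the single-peaked domain, SP, IR, and PR are therefore compatible with a cap $s$ on cycle size if and only if $s\geq2\lfloor n/2\rfloor$. The impossibility half carries over to every larger domain, since a rule can be restricted to single-peaked profiles. On the unrestricted domain, \citet{KY} and \citet[Corollary 1]{EYmin} rule out caps $2\leq s<n$ under axioms that imply SP, IR, and TTR. The former require every first-round TTC cycle of size at most $s$ to be executed, and the latter also impose top2-top rationality, defined below. Theorem~\ref{thm:cycles} shows that SP, IR, and TTR are enough for these impossibilities, apart from the case in which $n$ is odd and $s=n-1$.

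Next, the construction behind Proposition~\ref{prop:da} cannot be extended by even one additional preference order.

\begin{proposition}\label{prop:maximal}
If a set $\mathcal D$ of strict orders strictly contains $\mathcal S$, no reciprocal rule on $\mathcal D^n$ satisfies SP, IR, and PR.
\end{proposition}

\begin{proof}
Suppose that $\phi$ is such a rule. There are objects $a<b<c$ and an order in $\mathcal D$ that ranks $b$ last among them. By symmetry, assume that it ranks $a$ above $c$. Give this order to agent $b$. Give agent $a$ the order $T_a^c$, give agent $c$ a single-peaked order with peak $b$ that ranks $a$ above $c$, and let everyone else be a stayer. By IR, only $a$, $b$, and $c$ can trade. Their rankings of the three objects are
\[
P_a: c\succ b\succ a,\qquad P_b: a\succ c\succ b,\qquad P_c: b\succ a\succ c.
\]
If agent $c$ does not receive $b$, PR requires agent $b$ to receive $a$. Then $c$ keeps her endowment and $a$ receives $b$, so the pair $a,c$ violates PR. Hence $c$ receives $b$.

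By SP, she still receives $b$ when she reports $T_c^b$, under which $a$ is unacceptable. As $\phi$ is reciprocal, her endowment now goes to agent $b$, and agent $a$ keeps her own. But then the pair $a,b$ violates PR.
\end{proof}

Finally, we ask how far PR can be weakened in the characterization. The proofs of Lemma~\ref{lem:critical} and Theorems~\ref{thm:main} and~\ref{thm:minimal} invoke PR only when the agent who strictly gains would obtain her peak. They therefore remain valid under the \emph{first-choice pair rationality} of \citet{EYrights}, which is PR restricted to such pairs. A different weakening, due to \citet{EYmin}, combines TTR with \emph{top2-top rationality (T2TR)}: if agent $j$'s peak is $i\neq j$ and agent $i$'s second choice is $j$, then either $i$ receives her peak or the two swap. This weakening does not suffice.

\begin{proposition}\label{prop:weak}
If $n\geq5$, DA is not the only rule on the single-peaked domain satisfying SP, IR, RM, TTR, and T2TR.
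\end{proposition}

\begin{proof}
Let $P^*$ be the profile in which agents 1 and 2 rank $n\succ n-1\succ\cdots\succ1$ and each $j\geq3$ ranks $j-1\succ\cdots\succ1\succ j\succ\cdots\succ n$. Every downsizer finds both upsizers' endowments acceptable and prefers 2 to 1, so $\delta_2(P^*)=n$ and $\delta_1(P^*)=n-1$. Let $\eta$ agree with DA, except that these two assignments are interchanged at $P^*$.

The rule $\eta$ satisfies IR, since both objects are acceptable to both agents. It satisfies TTR and T2TR because DA does and neither axiom binds at $P^*$: as $n\geq5$, whenever $j$'s peak is $i$, agent $i$ ranks $j$ third or lower.

\medskip
\noindent\textbf{Rival monotonicity.}
Agents other than 1 and 2 always receive their DA assignments. The profile $P^*$ has no stayers, so it never results from a withdrawal. If agent 1 or 2 withdraws from $P^*$, the other receives her peak $n$. Hence RM is inherited from DA.

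\medskip
\noindent\textbf{Strategy-proofness.}
We need only consider $i\in\{1,2\}$ facing $P^*_{-i}$, and deviations between $P_i^*$ and another order $P_i$. Since $P_i^*$ is the only single-peaked order with peak $n$, the order $P_i$ ranks $n-1$ above $n$. Under DA, agent $i$ obtains $n-1$ by reporting $T_i^{n-1}$. As DA satisfies SP,
\[
\eta_i(P_i,P^*_{-i})=\delta_i(P_i,P^*_{-i})\;R_i\;(n-1)\;P_i\;n.
\]
Reporting $P_i^*$ yields $n-1$ or $n$, so it does not help an agent whose true order is $P_i$. The display also shows that no report other than $P_i^*$ yields $n$. An agent whose true order is $P_i^*$ already receives $n$ or $n-1$, so she cannot gain either.
\end{proof}

\end{document}
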